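\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ve}{\boldsymbol}

\begin{document}

\title{A Short Proof of the Optimal Distance Bound for Knapsack Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aliev, Henk and Oertel proved that every vertex of an integer feasible
knapsack polyhedron with coefficient vector ${\ve a}$ lies within
$\ell_\infty$-distance $\|{\ve a}\|_\infty-1$ of a feasible lattice point,
and that this is best possible. We derive their theorem by counting the steps
of one lattice path. The proof is self-contained and treats all coordinates
and all sign patterns of ${\ve a}$ at once. The same path gives the sharp
$\ell_p$-proximity bounds of Kuhlmann and Xu for integer knapsack problems,
even when the variables have upper bounds.
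\end{abstract}

\section{Introduction}

A vector ${\ve a}\in\Z^n$ and an integer $b$ determine the
{\em knapsack polyhedron}
\[
P({\ve a},b)=\{{\ve x}\in\R^n_{\ge0}: {\ve a}^T{\ve x}=b\}\,.
\]
Its {\em vertex distance} is
\[
d({\ve a},b)=\max_{\ve v}\ \min_{{\ve z}\in P({\ve a},b)\cap\Z^n}
\|{\ve v}-{\ve z}\|_\infty\,,
\]
where ${\ve v}$ runs through the vertices of $P({\ve a},b)$. If the polyhedron
has no lattice point, one puts $d({\ve a},b)=-\infty$. As in \cite{AHO}, the
standing assumptions are
\begin{equation}\label{cond}
\begin{array}{ll}
(i) & {\ve a}\in\Z^n,\ n\ge2,\ \mbox{and no entry of ${\ve a}$ is zero}\,,\\
(ii) & \gcd(a_1,\ldots,a_n)=1\,.
\end{array}
\end{equation}
The entries of ${\ve a}$ may have either sign, so $P({\ve a},b)$ may be
unbounded. Throughout, we write $\Delta=\|{\ve a}\|_\infty$.

The purpose of this note is to give a simple proof of the main theorem of
Aliev, Henk and Oertel \cite[Theorem 1]{AHO}.

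\begin{theorem}\label{main}\hfill
\begin{itemize}
\item[(i)] For every ${\ve a}$ satisfying (\ref{cond}) and every $b\in\Z$,
\[
d({\ve a},b)\le\|{\ve a}\|_\infty-1\,.
\]
\item[(ii)] For all integers $k\ge1$ and $n\ge2$, equality holds for some
$b\in\Z$ and some ${\ve a}$ satisfying (\ref{cond}) with
$\|{\ve a}\|_\infty=k$.
\end{itemize}
\end{theorem}

General proximity results give the weaker bounds $n\Delta$ (Cook et al.\
\cite{Cook}) and $2\Delta$ (Eisenbrand and Weismantel
\cite[Section 3.1]{EW}), the latter even for the $\ell_1$-distance. The proof
of Theorem \ref{main} in \cite{AHO} uses Kannan's formula and Schur's bound
for Frobenius numbers, coverings of $\Z^{n-1}$ by simplices, and an induction
on $n$ with several cases. For positive ${\ve a}$, a refinement based on
corner polyhedra was found by Aliev et al.\ \cite{ACHW}.

The closest earlier work is a recent paper of Kuhlmann and Xu \cite{KX}. They
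obtain Theorem \ref{main} from a stronger result \cite[Theorem 2]{KX}, which
expresses ${\ve z}-{\ve v}$ as a nonnegative combination of certain kernel
vectors with coefficient sum at most $1-1/\Delta$. Their proof has two cases.
In each, they attach Hilbert basis elements to both roundings of ${\ve v}$ and
apply to them an inequality of Sissokho \cite{Sis}, which has its own
inductive proof. The two resulting estimates are then combined, with
multipliers whose nonnegativity requires a further zero-sum bound.

The proof below needs none of these results. Its ingredients are familiar. We
order unit steps so that a running sum always moves in the direction of zero,
and note that no value of the sum can repeat. This is the classical argument
for Lambert's bound on minimal solutions of a linear Diophantine equation
\cite{Lambert} (see also Diaconis, Graham and Sturmfels \cite{DGS}). It is
also the one-dimensional case of the Steinitz argument in \cite{EW}. Our
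choice of ${\ve z}$, and the minimality property that follows from it, are
those of \cite[Section 2]{KX}. A two-row counterpart of our Lemma \ref{path}
is deduced from Sissokho's results in \cite[Lemma 4(i)]{KX}, where it serves
to bound the nonbasic coordinates.

What we add is the observation that the classical argument alone gives the
exact constant, if it is started at ${\ve v}$ rounded {\em away} from
${\ve z}$ (in \cite{EW} the vertex is rounded towards ${\ve z}$). This
rounding can only increase the distance to ${\ve z}$, so the fractional
coordinate needs no separate estimate. It also changes ${\ve a}^T{\ve x}$ by
strictly less than $\Delta$, which leaves only $\Delta-1$ values of each sign
for the running sum. The complete proof is in Sections \ref{paths}
and \ref{proofmain}.

The method extends to optimal solutions and to bounded variables. For
${\ve c}\in\Q^n$ and ${\ve w}\in(\Z_{\ge0}\cup\{\infty\})^n$, consider the
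integer knapsack problem
\begin{equation}\label{IP}
\min\{{\ve c}^T{\ve x}: {\ve x}\in P({\ve a},b)\cap\Z^n,\
{\ve x}\le{\ve w}\}\,.
\end{equation}

\begin{theorem}\label{optimal}
Suppose that ${\ve a}$ satisfies (\ref{cond}), that $b\in\Z$ and that
(\ref{IP}) has an optimal solution. For every optimal vertex ${\ve v}$ of the
linear relaxation of (\ref{IP}) there is an optimal solution ${\ve z}$ of
(\ref{IP}) with $\|{\ve v}-{\ve z}\|_\infty\le\Delta-1$ and
\begin{equation}\label{lp}
\|{\ve v}-{\ve z}\|_p\le\Bigl(1-\frac1\Delta\Bigr)
\bigl(\Delta^p+(\Delta-1)^p\bigr)^{1/p}\,,\qquad 1\le p<\infty\,.
\end{equation}
\end{theorem}

For problems without upper bounds, these estimates and their sharpness are due
to Kuhlmann and Xu \cite[Corollary 1]{KX}. Theorem \ref{optimal} is not needed
for Theorem~\ref{main}.

\section{Lattice paths in a box}\label{paths}

Fix ${\ve a}$ satisfying (\ref{cond}) and $b\in\Z$. We call
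\[
h({\ve x})={\ve a}^T{\ve x}-b
\]
the {\em height} of ${\ve x}$. For ${\ve u},{\ve z}\in\R^n$, the box
$B({\ve u},{\ve z})$ consists of all ${\ve x}\in\R^n$ with
$\min(u_i,z_i)\le x_i\le\max(u_i,z_i)$ for every $i$.

\begin{lemma}\label{path}
Let ${\ve u},{\ve z}\in\Z^n$ with $|h({\ve u})|<\Delta$ and $h({\ve z})=0$. If
${\ve z}$ is the only lattice point of height zero in $B({\ve u},{\ve z})$,
then $\|{\ve u}-{\ve z}\|_\infty\le\Delta-1$.
\end{lemma}

\begin{proof}
We walk from ${\ve u}$ to ${\ve z}$ by the following rule. At a lattice point
${\ve x}\ne{\ve z}$ of the box, the height
\[
h({\ve x})=\sum_{i=1}^n a_i(x_i-z_i)
\]
is nonzero, so some term $a_i(x_i-z_i)$ has the same sign as $h({\ve x})$.
Pick such an $i$ and move $x_i$ one unit towards $z_i$. The resulting path is
monotone in every coordinate and reaches ${\ve z}$ after
$\|{\ve u}-{\ve z}\|_1$ steps.

{\em All heights on the path lie in the open interval $(-\Delta,\Delta)$.}
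This holds at ${\ve u}$, and each step either subtracts $|a_i|\le\Delta$ from
a positive height or adds it to a negative one.

{\em No height occurs twice.} Suppose that a point ${\ve x}$ and a later point
${\ve x}'$ have the same height. Then ${\ve z}-({\ve x}'-{\ve x})$ is a
lattice point of height zero other than ${\ve z}$. By monotonicity, each
$x_i'-x_i$ lies between $0$ and $z_i-u_i$. So this point belongs to the box,
contrary to the hypothesis.

Now fix $i$. Exactly $|u_i-z_i|$ steps change the $i$th coordinate. By the
rule, they all start at heights that have the sign of $a_i(u_i-z_i)$. Since
$(-\Delta,\Delta)$ contains only $\Delta-1$ integers of each sign, we get
$|u_i-z_i|\le\Delta-1$.
\qed
\end{proof}

For example, let ${\ve a}=(3,5)^T$, $b=12$, ${\ve u}=(0,3)^T$ and
${\ve z}=(4,0)^T$. The heights along the path are $3,-2,1,-4,-1,2,-3,0$, and
the four steps in the first coordinate start at the four available negative
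heights.

\section{Proof of Theorem \ref{main}}\label{proofmain}

For part (i) we may suppose that $P({\ve a},b)$ contains a lattice point. A
vertex ${\ve v}$ has at most one nonzero entry, so after renumbering the
coordinates ${\ve v}=(0,\ldots,0,v_n)^T$ with $v_n\ge0$. Choose
${\ve z}\in P({\ve a},b)\cap\Z^n$ with $z_1+\cdots+z_{n-1}$ as small as
possible. Let ${\ve u}$ be the lattice point obtained from ${\ve v}$ by
replacing $v_n$ with
\begin{equation}\label{round}
u_n=\begin{cases}
\lfloor v_n\rfloor & \mbox{if } z_n\ge v_n\,,\\
\lceil v_n\rceil & \mbox{if } z_n<v_n\,.
\end{cases}
\end{equation}
Then ${\ve v}\in B({\ve u},{\ve z})\subset\R^n_{\ge0}$ and
$|h({\ve u})|=|a_n|\,|u_n-v_n|<\Delta$.

Let ${\ve y}$ be a lattice point of height zero in $B({\ve u},{\ve z})$. It
belongs to $P({\ve a},b)$ and satisfies $y_i\le z_i$ for $i<n$. The choice of
${\ve z}$ forces $y_i=z_i$ for $i<n$, and then $y_n=z_n$ because $a_n\ne0$.
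Thus Lemma \ref{path} applies, and
\[
\|{\ve v}-{\ve z}\|_\infty\le\|{\ve u}-{\ve z}\|_\infty\le\Delta-1\,.
\]

For part (ii) we use the example from \cite{AHO}, namely
${\ve a}=(k,\ldots,k,1)^T$ and $b=k-1$. As $b<k$, the only feasible lattice
point is $(0,\ldots,0,k-1)^T$. Its distance from the vertex
$(b/k,0,\ldots,0)^T$ is $k-1$, so equality holds in (i).
\qed

\section{Proof of Theorem \ref{optimal}}

At most one coordinate of the vertex ${\ve v}$ lies strictly between its
bounds, so we may suppose that $v_i\in\{0,w_i\}$ for $i<n$. Among the optimal
solutions of (\ref{IP}), choose ${\ve z}$ with $\sum_{i<n}|z_i-v_i|$ as small
as possible. Obtain ${\ve u}$ from ${\ve v}$ by (\ref{round}). Again
${\ve v}\in B({\ve u},{\ve z})$ and $|h({\ve u})|<\Delta$, and every point
${\ve x}$ of the box satisfies ${\ve 0}\le{\ve x}\le{\ve w}$.

Let ${\ve y}$ be a lattice point of height zero in the box. Every nonzero
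$z_i-y_i$ has the sign of $z_i-u_i$, which is also the sign of $z_i-v_i$.
Hence, for small $\epsilon>0$, the point ${\ve v}+\epsilon({\ve z}-{\ve y})$
lies in the box and is feasible for the relaxation. The optimality of
${\ve v}$ gives ${\ve c}^T{\ve y}\le{\ve c}^T{\ve z}$, so ${\ve y}$ is optimal
for (\ref{IP}). Since $y_i$ lies between $v_i$ and $z_i$ for $i<n$, the choice
of ${\ve z}$ forces ${\ve y}={\ve z}$ as before. Lemma \ref{path} now yields
$\|{\ve v}-{\ve z}\|_\infty\le\Delta-1$.

This settles (\ref{lp}) for $\Delta=1$, so let $\Delta\ge2$. Put
\[
I_\pm=\{i:\pm a_i(u_i-z_i)>0\}\,,\quad
N_\pm=\sum_{i\in I_\pm}|u_i-z_i|\,,\quad
D_\pm=\sum_{i\in I_\pm}|v_i-z_i|\,.
\]
On the path from the proof of Lemma \ref{path}, $N_+$ steps start at a
positive height and $N_-$ at a negative one. Therefore
$D_\pm\le N_\pm\le\Delta-1$. We claim that
\begin{equation}\label{smaller}
\min(D_+,D_-)\le\Delta-2+\frac1\Delta=\frac{(\Delta-1)^2}{\Delta}\,.
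\end{equation}
This is clear unless $N_+=N_-=\Delta-1$, in which case the path visits both
heights $\pm(\Delta-1)$. A step that ends at height $\pm(\Delta-1)$ must start
at height $\mp1$, so it changes the height by $\pm\Delta$. If the path had
steps ${\ve s}$ and ${\ve s}'$ of both kinds, then ${\ve z}-{\ve s}-{\ve s}'$
would be a second lattice point of height zero in the box. Hence one of the
two heights is that of ${\ve u}$, and
\[
|u_n-v_n|=\frac{\Delta-1}{|a_n|}\ge1-\frac1\Delta\,.
\]
Since $|v_n-z_n|=|u_n-z_n|-|u_n-v_n|$, the index $n$ lies in $I_+$ or $I_-$,
and the corresponding sum $D_\pm$ is at most $\Delta-1-(1-1/\Delta)$. This
proves (\ref{smaller}).

Finally, $v_i=z_i$ for $i\notin I_+\cup I_-$, and so
\[
\|{\ve v}-{\ve z}\|_p^p\le D_+^p+D_-^p
\le(\Delta-1)^p+\frac{(\Delta-1)^{2p}}{\Delta^p}\,,
\]
which is (\ref{lp}).
\qed

\end{document}
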